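\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\lbal}{\ell_{\mathrm{bal}}}

\title{Conditional Validity in Finite Mixtures\\ with Unknown Memberships}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior conformal prediction models the conditional law of a nonconformity score as a mixture of $K$ cluster distributions. Its bounds on conditional coverage depend on how well the membership probabilities are estimated. We show that, for i.i.d.\ data from this model, conditional validity does not require learning the memberships. Given only $K$, we construct a randomized prediction set whose coverage conditional on the test features is exactly $1-\alpha$. This holds at every sample size and in every dimension, for arbitrary unknown cluster distributions and arbitrary unknown measurable memberships. Marginal coverage remains exact if the model is wrong. When the mixture has full rank $K$, the length converges in probability to a finite limit. For nonatomic features, no score-based method that is exact throughout the model has a smaller limit, and every such method is uninformative when the rank is below $K$. For nonatomic features we also determine, at every distribution in the model and every $\delta\in[0,1)$, the optimal limiting length for coverage of at least $1-\alpha$ on all subgroups of probability at least $\delta$. At $\delta=0$ it is finite if and only if $K-1$ clusters cannot describe the distribution.
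\end{abstract}

\section{Introduction}

A coverage guarantee is most useful when it applies to the case at hand. The guarantee of conformal prediction \citep{vovk2005} is an average over cases: an election forecast can be right for nine counties in ten and still miss nearly every county of one kind. \citet{zhang2024} proposed to describe such heterogeneity by a few latent types. Their method, posterior conformal prediction (PCP), estimates the type of each county and calibrates on counties of similar type. This article asks what the assumption of few types provides by itself, when nothing is known about how the types are arranged in the feature space.

\subsection{Must we know who belongs to which cluster?}

Let $\hat\mu$ be a model fitted on separate data, and let $R=|Y-\hat\mu(X)|$ be the score of a point with features $X\in\R^d$. The pairs $(X_i,R_i)$, $i\in[n+1]$, are i.i.d.\ from a law $P$ with marginals $P_X$ and $P_R$. A \emph{method} maps the first $n$ pairs, an independent random seed and a point $x$ to a set of scores $\hat A_n(x)\subset[0,\infty)$, in a jointly measurable way. The prediction set is $\{y:|y-\hat\mu(x)|\in\hat A_n(x)\}$. We call the Lebesgue measure $|\hat A_n(x)|$ its \emph{length}; for an interval $[\hat\mu(x)\pm q]$ this is $q$. Our lower bounds concern methods of this score-based form. The theorems hold with the same proofs for the signed residual, where the form is no restriction.

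Fix $\alpha\in(0,1)$ and write $\beta=1-\alpha$. A method is \emph{conditionally valid} at $P$ if
\begin{equation}\label{eq:cond}
\PP\{R_{n+1}\in\hat A_n(X_{n+1})\mid X_{n+1}\}\ge\beta\quad\text{a.s.},
\end{equation}
and \emph{exact} at $P$ if equality holds. For nonatomic features, requiring \eqref{eq:cond} at every $P$ forces infinite expected length \citep{vovk2012,lei2014}. The model behind PCP is
\begin{equation}\label{eq:model}
R\mid X\sim\sum_{k=1}^K\pi_k(X)f_k,
\qquad\text{or equivalently}\qquad
P=\sum_{k=1}^K w_k\,G_k\otimes f_k .
\end{equation}
Here $w_k\ge0$ is the probability of cluster $k$, and $G_k$ and $f_k$ are the laws of its features and scores. We call the second expression a \emph{representation} of $P$ and allow zero weights in it. Let $\cM_K$ be the set of all such $P$, with $\cM_0=\emptyset$. The $f_k$ are arbitrary and $\pi$ is only assumed measurable.

One might expect \eqref{eq:cond} to be as hopeless on $\cM_K$ as it is without a model. An arbitrary measurable $\pi$ cannot be estimated at any uniform rate. Moreover, the usual counterexample hides a tiny exceptional region in a homogeneous population, and this is a mixture of just two clusters.

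That counterexample, however, needs a spare cluster. If the population already uses all $K$ clusters, an exceptional region can only reuse them.

\subsection{Validity over cluster distributions}\label{sec:idea}

Consider Setting 2 of \citet{zhang2024}, with $\hat\mu$ equal to the true mean and $\alpha=0.1$. The score is half-normal, with scale $16$ on a region of probability $5/8$ and scale $4$ elsewhere. An oracle would use the thresholds $26.32$ and $6.58$. The single set $[0.50,28.49]$ has probability $0.9$ under both scales, up to rounding. Its conditional coverage is therefore $0.9$ however the two regions are arranged.

To generalize, call a measurable $\phi:[0,\infty)\to[0,1]$ a \emph{rule}. It defines the random set $\{r:\phi(r)>V\}$ with $V\sim\mathrm{Unif}(0,1)$, whose mean length is $\int\phi=\int_0^\infty\phi(r)\,dr$. Write $g(h)=\int h\,dg$ for a signed measure $g$, and set
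\[
\cL(P)=\operatorname{span}\big\{P(X\in B,\,R\in\cdot\,):B\text{ Borel}\big\},\qquad \rank(P)=\dim\cL(P).
\]
Every $P\in\cM_K$ has rank at most $K$. The rank equals $K$ precisely when the $f_k$ are linearly independent and the $\pi_k$ are linearly independent in $L^1(P_X)$; then $\cL(P)=\operatorname{span}(f_1,\dots,f_K)$. For $K=2$, full rank just means that $R$ is not independent of $X$.

We call $\phi$ \emph{balanced} if $g(\phi-\beta)=0$ for all $g\in\cL(P)$, and define
\[
\lbal(P)=\inf\Big\{\int\phi:\ \phi\text{ is a balanced rule}\Big\}.
\]
A balanced rule is exact. Finding one requires only the space $\cL(P)$, which is finite-dimensional however irregular $\pi$ is.

\subsection{Preview of results}

Our first result is a method, \emph{balanced prediction} (BP), that is exact at every $P\in\cM_K$ and every $n$ (Theorem~\ref{thm:main}). Returning $[0,\infty)$ with probability $\beta$ and $\emptyset$ otherwise is also exact, so the content lies in the length. At every $P$ of rank $K$, the length of BP converges in probability to $\lbal(P)<\infty$.

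The second result is a converse for nonatomic features (Theorem~\ref{thm:converse}). No method that is exact on $\cM_K$ can improve on $\lbal(P)$, even if it uses the test features. When the rank is below $K$, such a method includes every score with probability $\beta$.

The third result concerns coverage of at least $\beta$ on every subgroup of probability at least $\delta$. For nonatomic features, Theorem~\ref{thm:frontier} gives the optimal limiting length for every $P\in\cM_K$ and every $\delta\in[0,1)$. When $\delta>0$, the features can shorten the set. In the example above with $K=2$, the optimum exceeds the oracle's mean length by less than $8\%$ for every $\delta>0$. Without a model, it diverges as $\delta\to0$.

\subsection{Related work}

\citet{barber2021} showed that distribution-free coverage on all subgroups of probability $\delta$ is essentially as costly as marginal coverage at level $1-\alpha\delta$. Theorem~\ref{thm:frontier} solves their problem on $\cM_K$. Our lower bounds adapt their resampling argument and the point-mass argument of \citet{vovk2012} and \citet{lei2014}; see also \citet{tibshirani2026}.

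Existing positive results mostly restrict either the subgroups \citep{gibbs2025} or the way the score law varies with $x$. For localized methods \citep{guan2023,hore2025}, recent analyses obtain nonparametric error rates under smoothness \citep{min2026,conrad2026}. Theorems 3 and 4 of \citet{zhang2024} work within \eqref{eq:model}, and bound the coverage gap through the memberships of the points that PCP upweights. \citet{yang2026} find a shortest set that covers each of $K$ sources, given a labelled sample from each. Here no sample from any $f_k$ is available, and the $f_k$ are in general only partially identified \citep{henry2014}.

Several of our ingredients have precedents. Sets with equal mass under finitely many known laws go back to \citet{lyapunov1940} and \citet{neyman1946}. \citet{bonhomme2012} removes unobserved heterogeneity with functions that integrate to zero under every latent type. \citet{mozannar2020} transfer parity from a noisy attribute to the true one, for predictors that ignore the noisy attribute. Evaluating an analytic transform at a random point appears in \citet{chwialkowski2015}. Weighting by a determinant to remove the bias of a linear solve appears in \citet{derezinski2017}. \citet{niazadeh2021} combine determinants with rejection steps for exact sampling. The triviality we find at low rank resembles the phenomenon of \citet{gleser1987}.

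\section{Balanced prediction (BP)}

\subsection{BP set with true moments}

Balance amounts to at most $K$ linear equations, and we first show how to obtain them. Let $\iota:\R^d\to(0,1)^d$ be the coordinatewise logistic map, and draw $\omega_2,\omega_3,\dots$ independently and uniformly from $[0,1]^d$. Define the \emph{probes}
\[
\xi_1(x)=1,\qquad \xi_j(x)=(1-\tau)\hat\pi_j(x)+\tau\exp\{-\omega_j^\top\iota(x)\},\quad j\ge2 .
\]
Here $\tau\in(0,1]$, and the $\hat\pi_j$ are any fixed measurable functions with values in $[0,1]$. Memberships fitted on separate data are a natural choice, but we assume nothing about their accuracy. Each probe gives a measure $\nu_j$ through $\nu_j(h)=\E[\xi_j(X)h(R)]$, where the probe is held fixed.

\begin{proposition}\label{prop:probes}
If $\rank(P)=\kappa<\infty$, then $\nu_1,\dots,\nu_\kappa$ form a basis of $\cL(P)$ with probability one.
\end{proposition}

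Write $\xi=(\xi_1,\dots,\xi_K)^\top$ and $\nu=(\nu_1,\dots,\nu_K)^\top$. By the proposition, any rule that solves $\nu(\phi-\beta)=0$ is exact when $P\in\cM_K$.

\subsection{BP set with estimated moments}

Solving the empirical version of these equations is not enough. An error in $\nu(\phi-\beta)$ enters the conditional coverage multiplied by a condition number, and this number is unbounded over $\cM_K$. We therefore construct a random rule whose error has mean exactly zero under every $P$.

\textbf{Folding.} We need to bound the norm of a sample mean without changing the direction of its expectation. Take $\rho>0$ and $N$ i.i.d.\ vectors of Euclidean norm at most $2^s\rho$, where $2^s$ divides $N$. Split them into $2^s$ equal blocks, and place the block means at the leaves of a binary tree of depth $s$. A node at depth $i-1$ whose children hold $u'$ and $u''$ receives
\begin{equation}\label{eq:fold}
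\tfrac12\Big(u'\,\one\{\|u''\|\le2^{i-1}\rho\}+u''\,\one\{\|u'\|\le2^{i-1}\rho\}\Big).
\end{equation}
Each child is thus kept or dropped according to the size of its sibling. We call the value $\hat a$ at the root the \emph{folded mean}.

\begin{lemma}\label{lem:fold}
Let $a$ be the mean of the vectors. Then $\|\hat a\|\le\rho$ always, and $\E\hat a=ca$ for some $c\in[0,1]$. Suppose that, for every node at every depth $i\ge1$, the ordinary average of the data below it has norm at most $2^{i-1}\rho$. Then $\hat a$ is the ordinary average of all $N$ vectors.
\end{lemma}

\textbf{Balancing.} This step uses $m$ data points. It also takes the following inputs, fixed independently of those points:
\begin{itemize}
\item a pilot rule $\phi_0$ that takes finitely many values, including $0$;
\item functions $\chi=(\chi_1,\dots,\chi_K)^\top$, each taking finitely many values in $[-1,1]$;
\item an invertible $K\times K$ matrix $W$ and a tolerance $\eta\in(0,1)$.
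\end{itemize}
Ideally $\phi_0$ is nearly balanced and $W$ is near the inverse of $M=\E[\xi(X)\chi(R)^\top]$. With $\|\cdot\|$ denoting the operator norm for matrices, set
\begin{gather*}
\alpha_*=\min(\alpha,\beta),\qquad \Gamma=e\sqrt{K+1}/\alpha_*,\qquad T=\lceil4\Gamma\log(2/\eta)\rceil,\qquad \rho=1+1/K,\\
L=(K+1)\max(\|W\|,1),\qquad s=\lceil\log_2L\rceil,\qquad N=2^s\lfloor m/(2^sKT)\rfloor .
\end{gather*}
Let $b(r)=(\phi_0(r)-\beta,\chi_1(r),\dots,\chi_K(r))$. For a bounded function $h$, let
\[
\gamma(h)=\max\{\sup h/\alpha,\ \sup(-h)/\beta\}.
\]
If $h\ne0$, then $\gamma(h)>0$ and $\beta+h/\gamma(h)$ is a rule. We run at most $T$ rounds, each as follows.
\begin{enumerate}
\item For each $j\in[K]$, take $N$ unused points and let $\hat a_j$ be the folded mean of the vectors $(W\xi(X_i))_j\,b(R_i)$. These vectors have norm at most $L\le2^s\rho$.
\item Let $\hat h(r)$ be the determinant of the matrix with rows $b(r),\hat a_1,\dots,\hat a_K$.
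\item With probability $\gamma(\hat h)/\Gamma$, stop and return $\hat\phi=\beta+\hat h/\gamma(\hat h)$.
\end{enumerate}
If $N=0$ or no round stops, return $\hat\phi\equiv\beta$.

\begin{theorem}\label{thm:balance}
Fix the probes and the inputs, and let the $m$ points be i.i.d.\ from an arbitrary $P$. The balancing step is well defined, and
\[
\nu(\E\hat\phi-\beta)=0 .
\]
Furthermore, suppose that $N\ge1$ and that
\[
\varepsilon:=\|W\nu(\phi_0-\beta)\|+\|WM-I\|+\frac{2L}{\sqrt N}\Big(1+\sqrt{2\log(4m/\eta)}\Big)\le\frac{\alpha_*}{4K}.
\]
Then $\|\hat\phi-\phi_0\|_\infty\le3K\varepsilon/\alpha_*$ with probability at least $1-\eta$.
\end{theorem}

The identity holds however poor the inputs are. Good inputs make the correction small. If $\sigma$ is the smallest singular value of $M$ and $W\approx M^{-1}$, the required sample size is $\sigma^{-2}$, up to logarithms and a polynomial in $K$ and $1/\alpha_*$.

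\textbf{BP set.} We obtain the inputs from the first $\lfloor n/2\rfloor$ points. Let $\hat\nu$ be the empirical version of $\nu$ on these points. A \emph{step rule of level $J$} vanishes on $[J,\infty)$ and is constant on each cell $[i2^{-J},(i+1)2^{-J})\subset[0,J)$. Let $J_n$ be the largest integer with $J_n2^{J_n}\le\max(2,\log^2n)$. Take $\phi_0$ to be a vertex solution of the linear program
\begin{equation}\label{eq:lp}
\text{minimize }\int\phi\quad\text{over step rules of level $J_n$ with }\hat\nu(\phi-\beta)=0 .
\end{equation}
Let $\chi_k=\one_{[0,t_k)}$, where the cell endpoints $t_1,\dots,t_K$ maximize the smallest singular value $\hat\sigma_K$ of $\hat M=(\hat\nu_j(\chi_k))_{j,k\le K}$. Ties are broken by a fixed convention. Run the balancing step on the remaining points with $W=\hat M^{-1}$ and $\eta=1/n$. If $n=1$, or \eqref{eq:lp} is infeasible, or $\hat M$ is singular, set $\hat\phi\equiv\beta$ instead. The BP set is
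\[
\hat A_n^{\mathrm{BP}}=\{r:\hat\phi(r)>V\},\qquad V\sim\mathrm{Unif}(0,1).
\]

\begin{theorem}\label{thm:main}
Fix $K$ and $\alpha$, and let the data be i.i.d.\ from $P$.
\begin{enumerate}
\item[(a)] For every $P$ and every $n$, $\PP\{R_{n+1}\in\hat A_n^{\mathrm{BP}}\}=1-\alpha$.
\item[(b)] If $\rank(P)\le K$, and in particular if $P\in\cM_K$, then for every $n$
\[
\PP\{R_{n+1}\in\hat A_n^{\mathrm{BP}}\mid X_{n+1}\}=1-\alpha\quad\text{a.s.}
\]
\item[(c)] If $\rank(P)=K$, then $|\hat A_n^{\mathrm{BP}}|\to\lbal(P)<\infty$ in probability, and
\[
\operatorname*{ess\,sup}_x\Big|\PP\{R_{n+1}\in\hat A_n^{\mathrm{BP}}\mid X_{n+1}=x,\hat\phi\}-(1-\alpha)\Big|=O_P\Big(\frac{\log n}{\sqrt n}\Big).
\]
\end{enumerate}
\end{theorem}

Part (c) shows that the fitted rule itself is nearly exact at almost all $x$ simultaneously. The rate does not depend on $d$ or on the regularity of $\pi$, although its constant depends on $P$ and on the probes. The BP set is a finite union of intervals. At full rank it is unbounded with a vanishing probability, which is why its length is described in probability.

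\subsection{The price of exactness}

BP ignores the test features when it chooses a set of scores, and Theorem~\ref{thm:main} controls its length only at full rank. No exact method does better in either respect.

\begin{theorem}\label{thm:converse}
Consider a method that is exact at every distribution in $\cM_K$, for each $n$. Let $P\in\cM_K$, and let $x$ be any point with $P_X\{x\}=0$.
\begin{enumerate}
\item[(a)] In every representation of $P$, $\E f_k(\hat A_n(x))=1-\alpha$ for all $k$ and $n$. Consequently $\E|\hat A_n(x)|\ge\lbal(P)$. If $\PP\{|\hat A_n(x)|\le\ell\}\to1$, then $\ell\ge\lbal(P)$.
\item[(b)] If $\rank(P)<K$, then $\PP\{r\in\hat A_n(x)\}=1-\alpha$ for every $r\ge0$ and every $n$.
\end{enumerate}
\end{theorem}

Part (a) also explains the shape of the BP set. In our running example, the two half-normal laws give strictly ordered masses to $[0,q]$ for all $0<q<\infty$. A method that is exact on $\cM_2$ and returns $[0,\hat q]$ must therefore have $\hat q\in\{0,\infty\}$ almost surely. No weighted quantile of the residuals can be both exact on $\cM_2$ and informative here.

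Part (b) shows that the sample size $\sigma^{-2}$ above cannot be improved in general. Let $X\sim\mathrm{Unif}(-1,1)$, and let $R\mid X$ have density $1+\sigma\operatorname{sign}(X)\operatorname{sign}(r-1/2)$ on $[0,1]$. The $\chi^2$-divergence from the rank-one law with $\sigma=0$ is $\sigma^2$. By Pinsker's inequality, a method that is exact on $\cM_2$ includes each score with probability within $\sigma\sqrt{n/2}$ of $\beta$.

\subsection{Unknown $K$ and misspecification}

If $K$ is unknown, let $\hat K$ be the largest $k\le\log n$ with $\hat\sigma_k\ge n^{-1/4}$, or $1$ if there is none. We then run BP with $\hat K$ probes.

\begin{proposition}\label{prop:unknown}
This version of BP has marginal coverage $1-\alpha$ for every $P$ and $n$. Suppose that $P$ has finite rank, as every finite mixture does. Then its length converges in probability to $\lbal(P)$. Moreover, for almost every draw $\omega$ of the probes, there are $C,c>0$ depending on $P$ and the probes such that, for all $n$,
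\[
\big|\PP\{R_{n+1}\in\hat A_n^{\mathrm{BP}}\mid X_{n+1},\omega\}-(1-\alpha)\big|\le Ce^{-cn}\quad\text{a.s.}
\]
\end{proposition}

For fixed $K$, the coverage gap under misspecification has a bound with no sampling term. Let $P_x$ denote the law of $R$ given $X=x$.

\begin{proposition}\label{prop:robust}
Suppose that some mixture \eqref{eq:model} satisfies $\sup_{|h|\le1}|P_x(h)-\sum_k\pi_k(x)f_k(h)|\le\epsilon$ for $P_X$-almost every $x$. Fix the probes, and let $\sigma$ be the smallest singular value of $\E[\xi(X)\chi(R)^\top]$ for any fixed $\chi$ with values in $[-1,1]^K$. If $\sigma>2K\epsilon$, then for every $n$
\[
\big|\PP\{R_{n+1}\in\hat A_n^{\mathrm{BP}}\mid X_{n+1},\omega\}-(1-\alpha)\big|\le\epsilon\,(1+2K^{3/2}/\sigma)\quad\text{a.s.}
\]
\end{proposition}

\section{Subgroup coverage at optimal length}\label{sec:frontier}

We now allow overcoverage. Following \citet{barber2021}, call a method \emph{$\delta$-valid on $\cM_K$} if, for every $n$,
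\[
\PP\{R_{n+1}\in\hat A_n(X_{n+1})\mid X_{n+1}\in B\}\ge\beta
\]
for all $P\in\cM_K$ and all Borel $B$ with $P_X(B)\ge\delta$ and $P_X(B)>0$. The case $\delta=0$ is conditional validity \eqref{eq:cond}.

Because $\pi$ is arbitrary, the features might encode the latent cluster in a way that no sample reveals. A valid method must therefore also cover subpopulations selected by cluster. Given a representation \eqref{eq:model}, define a \emph{hidden subpopulation} to be a measure
\[
H=\sum_{k=1}^K\lambda_k\otimes f_k,\qquad 0\le\lambda_k\le w_kG_k .
\]
For $\delta>0$, let $\cT_\delta(P)$ consist of the laws $H/H(1)$ with total mass $H(1)\ge\delta$, over all representations of $P$ with $K$ clusters. Rules $\phi(x,r)\in[0,1]$ may now depend on $x$. For $\delta=0$, let $\cT_0(P)$ consist of all the $f_k$ in all such representations, and let rules depend on $r$ only.

In both cases, call $\phi$ \emph{safe at level $p$} for $P$ if $S(\phi)\ge p$ for all $S\in\cT_\delta(P)$. Write $|\phi|_P=\E\int\phi(X,r)\,dr$ and define
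\[
\ell_\delta(P)=\inf\{|\phi|_P:\ \phi\text{ is safe at level $\beta$ for }P\}.
\]
The \emph{mean length} of a method is $\len_n=\E\big[\,|\hat A_n(X_{n+1})|\ \big|\ (X_i,R_i)_{i\le n}\big]$.

\begin{theorem}\label{thm:frontier}
Fix $K$, $\alpha$ and $\delta\in[0,1)$.
\begin{enumerate}
\item[(a)] Let $P\in\cM_K$ have nonatomic $P_X$. Every method that is $\delta$-valid on $\cM_K$ has $\E\len_n\ge\ell_\delta(P)$ for all $n$. If $\PP\{\len_n\le\ell\}\to1$, then $\ell\ge\ell_\delta(P)$.
\item[(b)] There is a method, $\delta$-valid on $\cM_K$, with $\len_n\to\ell_\delta(P)$ almost surely for every $P\in\cM_K$.
\item[(c)] For $P\in\cM_K$, we have $\ell_\delta(P)\le\ell_0(P)$, and $\ell_\delta(P)<\infty$ if $\delta>0$. Moreover, $\ell_0(P)<\infty$ if and only if $P\notin\cM_{K-1}$.
\end{enumerate}
\end{theorem}

Thus, for nonatomic features, the classical impossibility of conditional validity persists in $\cM_K$ exactly at the distributions that leave a cluster to spare.

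\textbf{Certified sets.} The method in (b) is as follows. Let $\mathcal B$ be a countable algebra generating the Borel sets of $\R^d$. Let $\mathcal I$ be the algebra on $[0,\infty)$ generated by the intervals $[0,t)$ with $t$ dyadic. Enumerate the rectangles $B\times I$, with $B\in\mathcal B$ and $I\in\mathcal I$, as $D_1,D_2,\dots$. With $P_n$ the empirical law, set
\[
\cQ_n=\Big\{Q\in\cM_K:\ \max_{i\le n}|Q(D_i)-P_n(D_i)|\le\sqrt{\log(2n^3)/(2n)}\Big\}.
\]
A rule is \emph{simple} if it is a finite rational combination of indicators of rectangles with $I$ bounded (and with $B=\R^d$ if $\delta=0$). Fix an enumeration of the simple rules. The \emph{candidates} are those among the first $n$ that vanish for $r\ge\log n$.

For $n\ge2$, a candidate is \emph{certified} if $\cQ_n\neq\emptyset$ and the candidate is safe at level $\beta_n=\beta/(1-n^{-2})$ for every $Q\in\cQ_n$. We use the certified candidate with the smallest empirical length $|\phi|_{P_n}$. If there is none, or if $n=1$, we return $[0,\infty)$.

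\textbf{Evaluating the optimum.} Often only one representation matters. As in \citet{katz2019}, call linearly independent $f_1,\dots,f_K$ \emph{jointly irreducible} if every probability measure in their span lies in their convex hull.

\begin{proposition}\label{prop:one}
Let $\rank(P)=K$, and let $P$ have a representation with jointly irreducible $f_1,\dots,f_K$ and memberships $\pi$. Then every hidden subpopulation arises from this representation. In particular, if $f_k(\phi(x,\cdot))\ge\beta$ whenever $\pi_k(x)>0$, then $\ell_\delta(P)\le|\phi|_P$ for all $\delta>0$. For $K=2$, every $P\in\cM_2$ of rank two has such a representation.
\end{proposition}

So with jointly irreducible clusters and memberships in $\{0,1\}$, covering every subgroup of any fixed positive probability costs no more than the oracle length in the limit.

In our running example, let $h_4$ and $h_{16}$ be the two half-normal densities. The ratio $h_{16}/h_4$ ranges over $[1/4,\infty)$, so the irreducible pair is $f_1=h_4$ and $f_2=(4h_{16}-h_4)/3$. Only $f_1$ occurs in the low-noise region, and the threshold $6.58$ suffices there. In the other region take the threshold $28.5$. Its tail probability under $h_{16}$ is below $0.075$, so its tail probabilities under $f_1$ and $f_2$ are below $0.1$. Hence
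\[
\ell_\delta(P)\le\tfrac38(6.58)+\tfrac58(28.5)=20.28\qquad\text{for every }\delta>0,
\]
against a mean length of $18.92$ for the oracle.

\section{Discussion}

A bound on the number of clusters is enough for informative, conditionally valid prediction, provided that the population attains the bound. We close with the scope and limits of this conclusion.

\textbf{The number of clusters.} The bound $K$ is an assumption. Data can show that at least $K$ clusters are present, but cannot exclude one more that is sufficiently rare. Overstating $K$ makes conditionally valid sets uninformative. Proposition~\ref{prop:unknown} avoids the choice of $K$, at the cost of a guarantee that is not uniform in $P$.

\textbf{Distributional shifts.} For $P\in\cM_K$ of rank $K$, BP satisfies $\E f_k(\hat\phi)=1-\alpha$ for each $k$. Its coverage is therefore exact for any independent test point whose score law mixes the same clusters. This requires neither a density ratio nor overlap with the validation features.

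\textbf{Rates and computation.} Our limits for the length are pointwise in $P$, and we give no rate for them. For fixed $K$, BP needs only a small linear program, a search over a grid, and determinants. The certified sets of Section~\ref{sec:frontier} establish what is attainable, and we do not claim that they can be computed efficiently. We have not evaluated either method empirically.

\appendix

\section{Technical proofs}

\subsection{Two lemmas on finite rank}

In this subsection, $\rank(P)=\kappa<\infty$ and $g=(g_1,\dots,g_\kappa)^\top$ is any basis of $\cL(P)$.

\begin{lemma}\label{lem:structure}
There are bounded functions $h_j$ with $g_i(h_j)=\one\{i=j\}$. With the bounded functions $\theta_j(x)=\E[h_j(R)\mid X=x]$,
\[
P=\sum_{j=1}^\kappa(\theta_jP_X)\otimes g_j,\qquad\text{and hence}\qquad P_x=\sum_{j=1}^\kappa\theta_j(x)g_j\quad\text{for almost every }x .
\]
In particular, every $\nu_j$ belongs to $\cL(P)$.
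\end{lemma}

\begin{proof}
By linear independence, $h\mapsto g(h)$ maps the bounded functions onto $\R^\kappa$. This gives the $h_j$. Write $P(X\in B,R\in\cdot\,)=\sum_jc_j(B)g_j$. Integrating $h_j$ yields $c_j(B)=\E[\one_B(X)h_j(R)]=\int_B\theta_j\,dP_X$. So the first identity holds on all measurable rectangles, and hence everywhere. Finally, $\nu_j=\sum_i\E[\xi_j(X)\theta_i(X)]\,g_i$.
\end{proof}

\begin{lemma}\label{lem:repair}
There are step rules $\psi_1,\dots,\psi_{2\kappa}$ and constants $c_0,C_0>0$ with the following property. Let $g'$ be a vector of finite signed measures with $\max_i\|(g'-g)(\psi_i-\beta)\|\le c_0$, and let $\phi$ be a rule. Then some convex combination $\tilde\phi$ of $\phi,\psi_1,\dots,\psi_{2\kappa}$ satisfies
\[
g'(\tilde\phi-\beta)=0,\qquad\int\tilde\phi\le\int\phi+C_0\|g'(\phi-\beta)\| .
\]
In particular, $\lbal(P)<\infty$.
\end{lemma}

\begin{proof}
For small $t>0$, the functions $\beta\pm th_j$ are rules. The map $\psi\mapsto g(\psi-\beta)$ sends them to $\pm t$ times the coordinate vectors. The convex hull of these points contains a ball about $0$, whose radius we call $3c_0$. Moving each point by at most $c_0$ changes the support function of the hull by at most $c_0$ on the unit sphere. It therefore shrinks the ball by at most $c_0$.

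Each $|g_j|$ is bounded by a multiple of $P_R$, and step rules are dense among rules in $L^1(P_R)$. So there are step rules $\psi_i$ for which the hull of the $g(\psi_i-\beta)$ contains the ball of radius $2c_0$. The hull of the $g'(\psi_i-\beta)$ then contains the ball of radius $c_0$.

Let $z=g'(\phi-\beta)$. If $z=0$, take $\tilde\phi=\phi$. Otherwise choose a convex combination $\psi$ of the $\psi_i$ with $g'(\psi-\beta)=-c_0z/\|z\|$. Set $\tilde\phi=(1-u)\phi+u\psi$ with $u=\|z\|/(c_0+\|z\|)$. The claim holds with $C_0=1+\max_i\int\psi_i/c_0$. Taking $g'=g$ and $\phi=0$ shows that $\lbal(P)<\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:probes}}

We have $\nu_1=P_R\ne0$. Let $2\le j\le\kappa$, condition on $\omega_2,\dots,\omega_{j-1}$, and suppose that $\nu_1,\dots,\nu_{j-1}$ are linearly independent. Some nonzero linear functional on $\cL(P)$ vanishes on all of them. By Lemma~\ref{lem:structure}, it is integration against a bounded function $h$.

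The signed measure $\lambda(B)=\E[\one_B(X)h(R)]$ is nonzero, because the functional is nonzero. Its total mass is $\nu_1(h)=0$. The function $\Lambda(\omega)=\int e^{-\omega^\top\iota(x)}\lambda(dx)$ is real analytic on $\R^d$, and $\Lambda(0)=0$. It is not identically zero, since $\iota$ is a homeomorphism onto $(0,1)^d$ and a signed measure on a bounded set is determined by its Laplace transform. So $\Lambda$ is nonconstant, and each of its level sets is Lebesgue null. Thus
\[
\nu_j(h)=(1-\tau)\lambda(\hat\pi_j)+\tau\Lambda(\omega_j)\neq0\quad\text{almost surely},
\]
and $\nu_j$ lies outside the span of its predecessors. The result follows by induction. \qed

\subsection{Proof of Lemma \ref{lem:fold} and Theorem \ref{thm:balance}}

\begin{proof}[Proof of Lemma \ref{lem:fold}]
We show by induction from the leaves that values at depth $i$ have norm at most $2^i\rho$. This holds at $i=s$. If both indicators in \eqref{eq:fold} equal one, the parent averages two vectors of norm at most $2^{i-1}\rho$. If exactly one does, the parent is half of a vector of norm at most $2^i\rho$. Otherwise it is zero.

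Siblings are i.i.d., so \eqref{eq:fold} has expectation $\PP\{\|u'\|\le2^{i-1}\rho\}\,\E u'$. Iterating gives $\E\hat a=ca$ with $c\in[0,1]$. Under the last hypothesis of the lemma, induction from the leaves shows that every indicator equals one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balance}]
By Hadamard's inequality, $|\hat h(r)|\le\sqrt{K+1}\,\rho^K\le e\sqrt{K+1}$. Hence $\gamma(\hat h)\le\Gamma$, and the stopping probability is well defined.

\emph{Exactness.} The case $N=0$ is immediate. Otherwise, let $a_j=\E[(W\xi(X))_j\,b(R)]$, and let $h(r)$ be the determinant with rows $b(r),a_1,\dots,a_K$. Within a round, the $\hat a_j$ are independent and have means proportional to the $a_j$. By multilinearity, $\E\hat h=c\,h$ for a constant $c$. The event of reaching a round is independent of the data used in that round. The factor $\gamma(\hat h)$ in the stopping probability cancels the normalization of the output, so
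\[
\E\hat\phi-\beta=\sum_{t=1}^T\PP\{\text{round $t$ is reached}\}\,\frac{\E\hat h}{\Gamma}=c'h
\]
for a constant $c'$. By linearity in the first row, $(W\nu(h))_j=\E[(W\xi(X))_jh(R)]$ is the determinant with rows $a_j,a_1,\dots,a_K$. This determinant has a repeated row and is zero. Since $W$ is invertible, $\nu(h)=0$.

\emph{Accuracy.} Let $e_1,\dots,e_K$ be the last $K$ coordinate vectors of $\R^{K+1}$. Write $\varepsilon=\varepsilon_0+2\Delta$, where $\varepsilon_0$ is the sum of the first two terms of $\varepsilon$. The matrix with rows $a_j$ is $[\,W\nu(\phi_0-\beta),\ WM\,]$, so $\|a_j-e_j\|\le\varepsilon_0$.

An average of $k$ i.i.d.\ vectors of norm at most $L$ lies at expected distance at most $L/\sqrt k$ from its mean. By McDiarmid's inequality, this distance exceeds $L(1+\sqrt{2\log(1/p)})/\sqrt k$ with probability at most $p$. Allocate the data for all $T$ rounds in advance. The $KT$ trees have at most $2m$ nodes in total. Taking $p=\eta/(4m)$, we obtain an event of probability at least $1-\eta/2$ on which every ordinary average at depth $i$ is within $2^{i/2}\Delta$ of its mean. We work on this event.

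For $i\ge1$, these averages have norm at most $1+\varepsilon_0+2^{i/2}\Delta\le2^{i-1}(1+\varepsilon)\le2^{i-1}\rho$. By Lemma~\ref{lem:fold}, each $\hat a_j$ is an ordinary average, and $\|\hat a_j-e_j\|\le\varepsilon$. Write the matrix with rows $\hat a_j$ as $[\,v,\ I+E\,]$. Then $\|v\|$ and the Frobenius norm $\|E\|_F$ are at most $\sqrt K\varepsilon\le1/8$. By Schur's inequality, the moduli of the eigenvalues of $E$ sum to at most $\sqrt K\|E\|_F\le K\varepsilon$. Hence $\det(I+E)\ge1-K\varepsilon\ge1/2$. The Schur complement formula gives
\[
\hat h=\det(I+E)\,u,\qquad u=\phi_0-\beta-\chi^\top(I+E)^{-1}v,\qquad\|u-(\phi_0-\beta)\|_\infty\le2K\varepsilon .
\]
Since $\phi_0$ is a rule that vanishes somewhere, $\gamma(\phi_0-\beta)=1$. The map $\gamma$ is $(1/\alpha_*)$-Lipschitz in the supremum norm, so $|\gamma(u)-1|\le2K\varepsilon/\alpha_*\le1/2$. Thus $\gamma(\hat h)\ge1/4$ in every round, and the probability that no round stops is at most $e^{-T/(4\Gamma)}\le\eta/2$. On stopping, $\hat\phi-\beta=u/\gamma(u)$ is bounded by one in absolute value. Therefore
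\[
\|\hat\phi-\phi_0\|_\infty\le|1-\gamma(u)|+2K\varepsilon\le3K\varepsilon/\alpha_* .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{(a) and (b).} Let $\bar\phi$ be the expectation of $\hat\phi$ given the probes and the pilot data. By Theorem~\ref{thm:balance}, $\nu(\bar\phi-\beta)=0$. This also holds when BP falls back to $\hat\phi\equiv\beta$. The first coordinate gives (a).

If $\rank(P)\le K$, Proposition~\ref{prop:probes} shows that $\bar\phi$ is almost surely balanced. So $\E\hat\phi$ is balanced. The coverage given $X_{n+1}=x$ is $P_x(\E\hat\phi)$. By Lemma~\ref{lem:structure}, this equals $\beta$ for almost every $x$.

\emph{(c).} Condition on probes for which $\nu$ is a basis of $\cL(P)$. The unconditional statements then follow by dominated convergence. Let $\mathcal C_n$ consist of the cells of level $J_n$ and the set $[J_n,\infty)$. Define
\[
Z_{n,j}=\sum_{C\in\mathcal C_n}|\hat\nu_j(C)-\nu_j(C)|,\qquad Z_n=\sum_{j\le K}Z_{n,j}.
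\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Z}
\E Z_{n,j}\le\sum_{C\in\mathcal C_n}\sqrt{\frac{P_R(C)}{\lfloor n/2\rfloor}}\le\sqrt{\frac{|\mathcal C_n|}{\lfloor n/2\rfloor}}=O\Big(\frac{\log n}{\sqrt n}\Big).
\end{equation}
We have $\|(\hat\nu-\nu)(h)\|\le Z_n$ whenever $|h|\le1$ and $h$ is constant on each member of $\mathcal C_n$.

We first treat the pilot rule, using Lemma~\ref{lem:repair} with $g=\nu$. Fix $t>0$. Approximate a nearly optimal balanced rule in $L^1(P_R+\mathrm{Leb})$ to get a step rule $\phi$ with $\int\phi\le\lbal(P)+t$ and $\|\nu(\phi-\beta)\|\le t$. For large $n$, both $\phi$ and the $\psi_i$ are step rules of level $J_n$. On the event $Z_n\le c_0$, the lemma with $g'=\hat\nu$ shows that \eqref{eq:lp} is feasible and that
\[
\int\phi_0\le\lbal(P)+t+C_0(t+Z_n).
\]
Conversely, $\|\nu(\phi_0-\beta)\|\le Z_n$, so the lemma with $g'=\nu$ gives $\lbal(P)\le\int\phi_0+C_0Z_n$. Hence $\int\phi_0\to\lbal(P)$ in probability.

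Next, the vectors $\nu([0,t))$ with $t$ dyadic span $\R^K$, since otherwise a nontrivial combination of the $\nu_j$ would vanish. So some fixed dyadic $t_1,\dots,t_K$ give a nonsingular population matrix. It follows that $\|W\|=1/\hat\sigma_K$ is below a constant with probability tending to one. On this event, the first two terms of $\varepsilon$ in Theorem~\ref{thm:balance} are $O(Z_n)$. Also $T=O(\log n)$ and $N$ is of order $n/\log n$, so the third term is $O(\log n/\sqrt n)$. Consequently
\[
\|\hat\phi-\phi_0\|_\infty=O_P(\log n/\sqrt n).
\]

With probability tending to one, $\|\hat\phi-\phi_0\|_\infty<\min(V,1-V)$. The BP set then contains $\{\phi_0=1\}$ and misses $\{\phi_0=0\}$. A vertex of \eqref{eq:lp} has at most $K$ coordinates in $(0,1)$. So $|\hat A_n^{\mathrm{BP}}|$ is within $K2^{-J_n}$ of $\int\phi_0$, which proves the claim about the length.

Finally, $\|\nu(\hat\phi-\beta)\|\le Z_n+\sqrt K\|\hat\phi-\phi_0\|_\infty$. By Lemma~\ref{lem:structure} with $g=\nu$, the essential supremum of $|P_x(\hat\phi)-\beta|$ is at most a constant times this quantity. \qed

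\subsection{Proof of Theorem \ref{thm:converse}}

Let $\varphi(x,r;z)$ be the probability, over the seed, that $r\in\hat A_n(x)$ when the validation data equal $z$. For a finite signed measure $Q$, let $\Phi_Q(x,r)=\int\varphi(x,r;z)\,Q^{\otimes n}(dz)$.

\begin{lemma}\label{lem:spike}
Suppose that the method satisfies \eqref{eq:cond} throughout $\cM_K$. Let $P\in\cM_K$ and $P_X\{x\}=0$. Then $f_k(\Phi_P(x,\cdot))\ge\beta$ for every $k$ in every representation of $P$, even if $w_k=0$. Equality holds if the method is exact throughout $\cM_K$.
\end{lemma}

\begin{proof}
For $t\in(0,1)$, the law $Q_t=(1-t)P+t\,\delta_x\otimes f_k$ belongs to $\cM_K$, where $\delta_x$ is the point mass at $x$. Under $Q_t$, the event $X=x$ has positive probability, and given this event $R\sim f_k$. Hence $f_k(\Phi_{Q_t}(x,\cdot))\ge\beta$, with equality for an exact method. Since $|\Phi_{Q_t}-\Phi_P|\le nt$, letting $t\to0$ proves the claim.
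\end{proof}

\emph{(a).} The first assertion is Lemma~\ref{lem:spike}. Since $\cL(P)\subset\operatorname{span}(f_1,\dots,f_K)$, the rule $\Phi_P(x,\cdot)$ is balanced. Its integral is $\E|\hat A_n(x)|$, which gives the second assertion.

For the third, let $\phi_n(r)=\PP\{r\in\hat A_n(x),\ |\hat A_n(x)|\le\ell\}$. Then $\int\phi_n\le\ell$, and $\phi_n$ is uniformly within $o(1)$ of a balanced rule. Lemma~\ref{lem:repair} with $g'=g$ gives $\lbal(P)\le\ell+o(1)$.

\emph{(b).} Fix $r$, and let $\kappa=\rank(P)\le K-1$. If $Q\in\cM_{K-1}$ and $Q_X\{x\}=0$, we can add to $Q$ a cluster of weight zero with score law $\delta_r$. Lemma~\ref{lem:spike} then gives $\Phi_Q(x,r)=\beta$. By homogeneity,
\begin{equation}\label{eq:poly}
\Phi_Q(x,r)=\beta\,Q(1)^n
\end{equation}
for every $Q$ that is a sum of $\kappa$ products of finite nonnegative measures and gives no mass to $\{X=x\}$.

By Lemma~\ref{lem:structure}, $P=\sum_{j\le\kappa}\lambda_j\otimes g_j$ for signed measures $\lambda_j\ll P_X$ and $g_j$. Using Jordan decompositions, define
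\[
Q_t=\sum_{j\le\kappa}(\lambda_j^++t\lambda_j^-)\otimes(g_j^++tg_j^-).
\]
At $Q=Q_t$, both sides of \eqref{eq:poly} are polynomials in $t$. They agree for all $t\ge0$, so they agree at $t=-1$. Since $Q_{-1}=P$, we obtain $\Phi_P(x,r)=\beta$. \qed

\subsection{Proof of Propositions \ref{prop:unknown} and \ref{prop:robust}}

\begin{proof}[Proof of Proposition \ref{prop:unknown}]
The number $\hat K$ depends only on the probes and the pilot data. So the proof of Theorem~\ref{thm:main}(a) still applies.

Let $\kappa=\rank(P)$, and fix probes for which $\nu_1,\dots,\nu_\kappa$ form a basis. As in the proof of Theorem~\ref{thm:main}(c), some fixed dyadic $t_1,\dots,t_\kappa$ give a nonsingular population matrix. Hoeffding's inequality for its $\kappa^2$ entries yields $\PP\{\hat K<\kappa\}\le Ce^{-cn}$. On the event $\hat K\ge\kappa$, the conditional expectation $\bar\phi$ is balanced. This proves the coverage bound.

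For $k>\kappa$, every $k\times k$ population matrix is singular, so $\hat\sigma_k\le\sqrt k\sum_{j\le k}Z_{n,j}$. By \eqref{eq:Z}, the maximum of this bound over $k\le\log n$ is $O_P(\log^3n/\sqrt n)=o_P(n^{-1/4})$. Thus $\PP\{\hat K=\kappa\}\to1$, and the claim about the length follows from Theorem~\ref{thm:main}(c) with $K=\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:robust}]
Let $A=\E[\xi(X)\pi(X)^\top]$ and $f=(f_1,\dots,f_K)^\top$. For $|h|\le1$, each coordinate of $\nu(h)-Af(h)$ is at most $\epsilon$ in absolute value. With $F=(f_j(\chi_k))_{j,k}$, this gives $\|\E[\xi\chi^\top]-AF\|\le K\epsilon$. Also $\|F\|\le K$. The smallest singular value of $A$ is therefore at least $(\sigma-K\epsilon)/K\ge\sigma/(2K)$.

Take $h=\E[\hat\phi\mid\omega]-\beta$. Then $\nu(h)=0$, so $\|Af(h)\|\le\sqrt K\epsilon$ and $\|f(h)\|\le2K^{3/2}\epsilon/\sigma$. The claim follows from $|P_x(h)|\le\epsilon+\max_k|f_k(h)|$.
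\end{proof}

\subsection{Proof of Theorem \ref{thm:frontier}}

For $P\in\cM_K$, call the pair $(\delta,P)$ \emph{regular} if $\delta>0$ or $P\notin\cM_{K-1}$.

\begin{lemma}\label{lem:compact}
Let $(\delta,P)$ be regular.
\begin{enumerate}
\item[(i)] Suppose that $Q_n\in\cM_K$, that $Q_n(D_i)\to P(D_i)$ for each $i$, and that $S_n\in\cT_\delta(Q_n)$. Then there are a subsequence and an $S\in\cT_\delta(P)$ such that $S_n(\phi)\to S(\phi)$ for every simple rule $\phi$.
\item[(ii)] There is $c>0$ such that every $S\in\cT_\delta(P)$ satisfies $S\le P/c$ if $\delta>0$, and $S\le P_R/c$ if $\delta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S_n$ arise from the representation $Q_n=\sum_kw_k^nG_k^n\otimes f_k^n$. By a diagonal argument, pass to a subsequence along which $w_k^n$, $G_k^n(B)$ and $f_k^n(I)$ converge for all $k$, $B\in\mathcal B$ and $I\in\mathcal I$. The limits $G_k$ and $f_k$ are finitely additive probabilities, and
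\[
P(B\times I)=\sum_kw_kG_k(B)f_k(I).
\]
If $w_k>0$, this identity gives $G_k\le P_X/w_k$ on $\mathcal B$ and $f_k\le P_R/w_k$ on $\mathcal I$. So $G_k$ and $f_k$ are countably additive and extend to Borel probability measures. If $w_k=0$, replace them by arbitrary probability measures. The rectangles form a generating $\pi$-system, so we have obtained a representation of $P$.

If $\delta=0$, then every $w_k$ is positive because $P\notin\cM_{K-1}$. Pass to a further subsequence on which $S_n=f_k^n$ for one $k$, and take $S=f_k$.

If $\delta>0$, write $S_n=H_n/H_n(1)$ with $H_n=\sum_k\lambda_k^n\otimes f_k^n$. Pass to a further subsequence on which each $\lambda_k^n(B)$, $B\in\mathcal B$, converges. The limit $\lambda_k$ is bounded by $w_kG_k$ on $\mathcal B$, so it extends to a measure with $0\le\lambda_k\le w_kG_k$. Then $H=\sum_k\lambda_k\otimes f_k$ is a hidden subpopulation of $P$, and $H_n\to H$ on every rectangle $D_i$. In particular $H(1)\ge\delta$, and we take $S=H/H(1)$.

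(ii) For $\delta>0$, take $c=\delta$. For $\delta=0$, suppose that a sequence of representations of $P$ had smallest weight tending to zero. The construction above, with $Q_n=P$, would give $P\in\cM_{K-1}$. So all weights in all representations exceed some $c>0$, and $f_k\le P_R/w_k\le P_R/c$.
\end{proof}

\emph{Part (c).} If $(\delta,P)$ is regular, choose $t$ with $P_R([t,\infty))\le c\alpha/2$. By Lemma~\ref{lem:compact}(ii), the rule $\psi=\one_{[0,t)}$ is safe at level $1-\alpha/2$. Hence $\ell_\delta(P)\le t$.

If $(\delta,P)$ is not regular, then $\cT_0(P)$ contains every point mass, as a cluster of weight zero. A rule that is safe at a positive level is then bounded away from zero and has infinite length.

Finally, for $\delta>0$, the score marginal of any $S\in\cT_\delta(P)$ is a convex combination of members of $\cT_0(P)$. This gives $\ell_\delta(P)\le\ell_0(P)$.

\emph{Part (a).} We find a rule $\phi$ that is safe at level $\beta$ and has $|\phi|_P=\E\len_n$. For $\delta=0$, take $\phi(r)=\int\Phi_P(x,r)\,P_X(dx)$ and apply Lemma~\ref{lem:spike}.

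For $\delta>0$, take $\phi=\Phi_P$. Let $H=\sum_k\lambda_k\otimes f_k$ be a hidden subpopulation, and suppose first that $H(1)>\delta$. Draw $m$ i.i.d.\ triples $(X_i',U_i',E_i')\in\R^d\times[K]\times\{0,1\}$ with
\[
\PP\{X'\in\cdot\,,\,U'=k\}=w_kG_k,\qquad\PP\{X'\in\cdot\,,\,U'=k,\,E'=1\}=\lambda_k .
\]
The $X_i'$ are distinct almost surely. Set
\[
Q=\frac1m\sum_{i=1}^m\delta_{X_i'}\otimes f_{U_i'}\in\cM_K,\qquad B=\{X_i':E_i'=1\}.
\]
Let $\Psi_m\in[-1,1]$ be the expectation of $\one_B(X_{n+1})\big(\one\{R_{n+1}\in\hat A_n(X_{n+1})\}-\beta\big)$ when the data are drawn from $Q$. By $\delta$-validity, $\Psi_m\ge0$ whenever $Q_X(B)\ge\delta$. This event has probability tending to one as $m\to\infty$.

The $n+1$ draws from $Q$ use distinct indices with probability at least $1-(n+1)^2/m$. Given distinct indices, and averaging over the triples, the draws are i.i.d.\ from $P$. The law of the test point restricted to $X_{n+1}\in B$ is then $H$, independently of the validation data. Thus $\E\Psi_m\to H(\Phi_P)-\beta H(1)$, and so $H(\Phi_P)\ge\beta H(1)$. If $H(1)=\delta$, apply this to the hidden subpopulation $(1-u)H+uP$ and let $u\to0$. This proves $\E\len_n\ge\ell_\delta(P)$.

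Now suppose that $\PP\{\len_n\le\ell\}\to1$ with $\ell<\infty$. Define $\phi_n$ as $\phi$ above, but with the factor $\one\{\len_n\le\ell\}$ inside the integral over the validation data. Then $|\phi_n|_P\le\ell$, and $\phi_n$ is safe at level $\beta-o(1)$. By the proof of (c), the pair $(\delta,P)$ must be regular. Mixing $\phi_n$ with $\psi$, with weight $o(1)$ on $\psi$, restores the level $\beta$. Hence $\ell_\delta(P)\le\ell+o(1)$.

\emph{Part (b).} By Hoeffding's inequality and a union bound, $P\in\cQ_n$ with probability at least $1-n^{-2}$. If $n=1$ or $\beta_n>1$, the method returns $[0,\infty)$ and is valid. Otherwise, on the event $P\in\cQ_n$, the returned rule is safe at level $\beta_n$ for $P$.

For $\delta>0$, the law of $(X,R)$ given $X\in B$ belongs to $\cT_\delta(P)$ whenever $P_X(B)\ge\delta$. For $\delta=0$, the law of $R$ given $X\in B$ is a convex combination of members of $\cT_0(P)$. In both cases, the coverage on $B$ is at least $(1-n^{-2})\beta_n=\beta$. So the method is $\delta$-valid.

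By the Borel--Cantelli lemma, almost surely $P\in\cQ_n$ for all large $n$, and then $\len_n\ge\ell_\delta(P)$. This settles the case that is not regular, where $\ell_\delta(P)=\infty$.

In the regular case, fix $u>0$. Mix a nearly optimal safe rule with a small amount of $\psi$, which raises its level above $\beta$. Approximate the result by a simple rule in $L^1(P+P_X\otimes\mathrm{Leb})$. By Lemma~\ref{lem:compact}(ii), the approximation is uniform over $\cT_\delta(P)$. We obtain a simple rule $\phi^*$ that is safe at some level $p>\beta$ and has $|\phi^*|_P\le\ell_\delta(P)+u$.

For large $n$, the rule $\phi^*$ is a candidate. Suppose that it fails certification infinitely often. Along those $n$ there are $Q_n\in\cQ_n$ and $S_n\in\cT_\delta(Q_n)$ with $S_n(\phi^*)<\beta_n$. Since also $P\in\cQ_n$, we have $Q_n(D_i)\to P(D_i)$ for each $i$. Lemma~\ref{lem:compact}(i) then gives $S\in\cT_\delta(P)$ with $S(\phi^*)\le\beta<p$, a contradiction. So $\phi^*$ is eventually certified.

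There are at most $n$ candidates, and each has $\int\phi(x,r)\,dr\le\log n$. By Hoeffding's inequality and the Borel--Cantelli lemma, $|\phi|_{P_n}-|\phi|_P\to0$ almost surely, uniformly over the candidates. Hence $\limsup_n\len_n\le\ell_\delta(P)+u$ almost surely. Letting $u\to0$ along a sequence completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:one}}

Let $P=\sum_jw_j'G_j'\otimes f_j'$ be any representation with $K$ clusters. Since $\rank(P)=K$, the $f_j'$ and the $f_k$ both span $\cL(P)$. By joint irreducibility, $f_j'=\sum_kp_{jk}f_k$ with $p_{jk}\ge0$. Linear independence of the $f_k$ then gives $w_kG_k=\sum_jp_{jk}w_j'G_j'$. A hidden subpopulation $\sum_j\lambda_j'\otimes f_j'$ therefore equals $\sum_k\lambda_k\otimes f_k$, where
\[
0\le\lambda_k=\sum_jp_{jk}\lambda_j'\le w_kG_k .
\]
Each $\lambda_k$ is concentrated on $\{\pi_k>0\}$. For a rule as in the statement, $H(\phi)=\sum_k\int f_k(\phi(x,\cdot))\,\lambda_k(dx)\ge\beta H(1)$, so the rule is safe at level $\beta$.

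For $K=2$ and rank two, the probability measures in $\cL(P)$ form a closed, bounded and nondegenerate segment. Its endpoints are jointly irreducible. Writing the clusters of any representation as convex combinations of these endpoints gives the required representation. \qed

\end{document}
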